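# Projections Characterize Large-dimensional Matrix and Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

Factor models for matrix- and tensor-valued data come in many forms, and the form is usually postulated. For vectors, the theorem of Chamberlain and Rothschild derives the factor structure from the eigenvalues of the covariance matrix. In this article we prove a corresponding theorem for arrays of every order. We show that every square-integrable array has a unique smallest factor model, up to errors that vanish in diversified projections. There are exactly 3 possibilities for vectors, 10 for matrices and 347 for arrays of order three. The smallest model is determined by max–min values of the covariances of fixed-size projections. The result rests on a dimension-free inequality: if all small projections of an array are close to a factor model of a given type, then so is the whole array. No condition on factor strength, eigenvalue gaps or dependence between factors and errors is needed. For the matrix factor model we obtain a necessary and sufficient condition with the exact numbers of factors. We also give a consistent rule for determining the model from data.

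**Keywords:** Matrix factor model; Tensor factor model; Projected covariance matrix; Representation theorem.

## 1 Introduction

The approximate factor model for a large vector rests on a theorem. Chamberlain and Rothschild (1983) showed that an infinite sequence of random variables is the sum of finitely many factor terms and a diversifiable error if and only if some eigenvalue of its covariance matrix stays bounded as the dimension grows. Forni and Lippi (2001) proved the dynamic counterpart. These results say what a factor model asserts about the data, and they explain why eigenvalues are the right diagnostic.

For matrix and tensor observations there are many competing models. Wang et al. (2019) proposed the matrix factor model
$$X_t=\mathbf R\mathbf F_t\mathbf C^\top+E_t. \tag{1.1}$$
It was studied further by Chen and Fan (2023), and extended to tensors by Chen et al. (2022), Barigozzi et al. (2022) and Han et al. (2024). Yuan et al. (2023) and Tang et al. (2025) instead add a row factor term to a column factor term. One may also put factors on one mode only, or on the vectorized data. He et al. (2023) and Cen and Lam (2025) test some of these specifications against each other. All these works start from an assumed decomposition. We know of no result that says which decompositions are possible, when a given one exists, or whether an array has a best one.

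Our starting point is the projected estimator of Yu et al. (2022). They observed that (1.1) keeps its form when $X_t$ is multiplied by a thin matrix, while the errors are diversified as in a portfolio, and they used this to obtain faster rates for the loadings. The goal of this paper is to prove the converse, for every factor model and every order. A factor structure that is present in all small projections is present in the array.

We attach to an array one sequence of *projected singular values* for each partition of its modes, where randomness (or time) counts as a mode. Theorem 3.1 shows that these values measure the distance to any factor model, with constants that do not depend on the dimensions. Theorem 3.2 deduces that an infinite array has a unique smallest model and identifies it. Proposition 3.1 shows that our list of models omits nothing that is preserved by projection. Theorem 3.3 characterizes (1.1) with its exact factor numbers, and Theorem 3.4 selects the model from a sample. Projection is indispensable here, since arrays with identical row and column covariance matrices can have different models (Section 4).

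The closest mathematical results concern exact decompositions. Sums of the terms used below define the partition rank of Naslund (2020) and its variants. Bik et al. (2019) proved that any nontrivial algebraic condition preserved by linear maps forces bounded partition rank. Kazhdan and Ziegler (2020) and Bik et al. (2022) showed that tensors of high rank restrict to all small tensors. Karam (2023) determined which ranks are bounded when several others are. These results do not allow an error term, whereas a factor model needs one whose size is controlled however strong the factors are.

Our first step differentiates a determinant, an idea used in the exact setting by Flanders (1962), Bik et al. (2019) and Moshkovitz and Zhu (2026). We control the error by the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The main difficulty is that terms of different types can have very different sizes and can nearly cancel. We isolate them one type at a time, by a convexity argument and a theorem of Borsuk–Ulam type.

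Throughout, $[n]=\{1,\dots,n\}$. We write $\lambda_n$ and $\sigma_n$ for the $n$-th largest eigenvalue and singular value, taken to be zero beyond the dimension. For a multilinear form $B$, $\|B\|$ is the supremum of $|B|$ over unit vectors, and $B\circ A$ is the form obtained by applying a linear map $A_k$ in each argument. A *contraction* is a linear map of norm at most one. A maximum over the empty set is zero.

## 2 Factor models and technical assumptions

### 2.1 Factor terms and models

Let $X=(x_{i_1\dots i_K})$ be a $p_1\times\dots\times p_K$ array with entries in the Hilbert space $H$ of centered square-integrable variables. We identify it with the form
$$X(z,a_1,\dots,a_K)=\mathbb E\Big[z\sum_{i}x_{i_1\dots i_K}a_{1,i_1}\cdots a_{K,i_K}\Big],\qquad z\in H,\ a_k\in\mathbb R^{p_k}.$$
The argument $z$ is mode $0$, and $D=\{0,1,\dots,K\}$. Infinite arrays are allowed, with finitely supported $a_k$. A *projection of size $m$* is an array $X\times_1A_1^\top\cdots\times_KA_K^\top$, where each $A_k$ is a $p_k\times m$ contraction. For matrices this is $A_1^\top XA_2$.

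Let $\pi$ be a partition of $D$. A *term of type $\pi$* is a product $\prod_{J\in\pi}B_J$, where $B_J$ is a form in the modes of $J$. The block containing $0$ carries a random array, the factor. The other blocks carry deterministic arrays, the loadings. For example, $r_ic_jf$ has type $0|1|2$, and $r_ig_j$ with $g$ random has type $02|1$.

A *model* is a family $\mathcal P$ of partitions that is closed under refinement. This convention is natural because a term of a given type is also a term of every coarser type. The family that contains only the finest partition gives (1.1) and its Tucker extension. The empty family means that there are no factors, and the family of all partitions imposes no restriction.

### 2.2 Errors and sampling

The number $\|E\|^2$ is the largest variance of a portfolio of $E$ with weights $a_1\otimes\dots\otimes a_K$ of unit norm. We call an infinite array *idiosyncratic* if $\|E\|<\infty$. Equivalently, the variances of such portfolios tend to zero whenever $\prod_k\|a_k\|\to0$. These are precisely the errors that diversified projections remove. For $K=1$ this is the usual definition. For $K\ge2$ it is weaker than requiring $\mathrm{Cov}(\mathrm{vec}\,E)$ to have bounded eigenvalues. Put
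$$d_{\mathcal P,r}(X)=\inf\{\|X-L\|: L\text{ is a sum of at most }r\text{ terms with types in }\mathcal P\}.$$
An infinite array *follows* $\mathcal P$ if $d_{\mathcal P,r}(X)<\infty$ for some $r$.

The representation results require only second moments. The following assumption is used in Section 3.4 alone, where the finite array $X$ may change with $T$.

**Assumption A.** Each of $X_1,\dots,X_T$ has the distribution of $X$. For a linear combination $y$ of the entries of $X$ with unit variance, let $y_t$ be the same combination of $X_t$. There is a constant $\nu$ such that $\mathbb E\exp(\sum_tw_ty_t)\le\exp(\nu^2\|w\|^2/2)$ for all such $y$ and all $w\in\mathbb R^T$. Moreover, $\sup_y\mathbb E|T^{-1}\sum_ty_t^2-1|\to0$.

The assumption does not restrict the covariance of $X$. It holds for stationary Gaussian series whose maximal correlations between $X_t$ and $X_{t+h}$ have a uniformly bounded sum over $h$.

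## 3 Methodology and main results

### 3.1 The projected singular values

Fix a partition $\pi$ and an integer $n\ge1$. Call the smallest element of each block its *root*. Give every other mode $k$ a unit vector $u_k\in\mathbb R^n$, and set
$$\xi_k(u)=u_k\ \text{ if $k$ is not a root},\qquad \xi_k(u)=\bigotimes_{l\in J\setminus\{k\}}u_l\ \text{ if $k$ is the root of }J.$$
An empty product is $1\in\mathbb R$. The $n$-th projected singular value of type $\pi$ is
$$s_{\pi,n}(X)=\sup_{A_0,\dots,A_K}\ \min_u\ X\big(A_0\xi_0(u),\dots,A_K\xi_K(u)\big), \tag{3.1}$$
where the $A_k$ are contractions. These numbers are nonnegative and nonincreasing in $n$. They depend only on the covariances of projections of size $n^K$.

For $K=1$ and $\pi=\{D\}$, formula (3.1) is the Courant–Fischer formula for $\lambda_n^{1/2}(\mathrm{Cov}\,X)$. For any $K$, the value for $\pi=\{D\}$ may be replaced in Theorems 3.1 and 3.2 by
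$$\kappa_n(X)=\sup\big\{\lambda_{\min}^{1/2}(\mathrm{Cov}(\mathrm{vec}\,Y)):Y\text{ is a projection of size }n\big\}.$$
Table 1 lists the five quantities for matrices.

**Table 1.** Terms and diagnostics for $K=2$. Here $a,b,z$ have unit norm, and $f,g_j,h_i$ are random.

| Type | Term | Diagnostic |
|---|---|---|
| $\{0\},\{1\},\{2\}$ | two-way, $r_ic_jf$ | $\sup_{a,b}\mathrm{Var}(a^\top Xb)$ |
| $\{0,2\},\{1\}$ | row, $r_ig_j$ | $\sup_a\lambda_n(\mathrm{Cov}(X^\top a))$ |
| $\{0,1\},\{2\}$ | column, $h_ic_j$ | $\sup_b\lambda_n(\mathrm{Cov}(Xb))$ |
| $\{0\},\{1,2\}$ | vector, $\beta_{ij}f$ | $\sup_z\sigma_n^2(\mathbb E[zX])$ |
| $\{0,1,2\}$ | unrestricted | $\kappa_n^2(X)$ |

**Theorem 3.1 (Distance to a factor model).** For all $K$ and $n$ there are constants $N$ and $C$, depending on nothing else, with the following property. For every finite array $X$ and every model $\mathcal P$,
$$\max_{\pi\notin\mathcal P}s_{\pi,n}(X)\le d_{\mathcal P,n-1}(X),\qquad d_{\mathcal P,N}(X)\le C\max_{\pi\notin\mathcal P}s_{\pi,n}(X). \tag{3.2}$$
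The second bound is met by a sum of at most $N$ terms, each of norm at most $C\|X\|$.

The error bound involves neither the dimensions nor the size of $X$. It therefore applies to factors of arbitrary and unequal strengths. The first part of the next corollary is the converse of the projection principle.

**Corollary 3.1.** With the same $N$ and $C$:

1. If every projection $Y$ of size $n^K$ has $d_{\mathcal P,n-1}(Y)\le\sigma$, then $d_{\mathcal P,N}(X)\le C\sigma$.
2. For any two models, $d_{\mathcal P\cap\mathcal Q,N}(X)\le C\max\{d_{\mathcal P,n-1}(X),d_{\mathcal Q,n-1}(X)\}$.

### 3.2 The smallest factor model

Let $X$ be an infinite array. Call $\pi$ *essential* if $s_{\pi,n}(X)=\infty$ for every $n$. Let $\mathcal P(X)$ consist of the essential partitions and their refinements.

**Theorem 3.2 (Representation and classification).** An infinite square-integrable array $X$ follows a model $\mathcal P$ if and only if $\mathcal P\supseteq\mathcal P(X)$. Thus $\mathcal P(X)$ is its unique smallest model. Every model equals $\mathcal P(X)$ for some Gaussian array $X$.

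For $K=1$ the three cases are no factors, finitely many factors, and no factor structure. This is the existence part of the Chamberlain–Rothschild theorem.

For $K=2$, the theorem says that $\kappa_n(X)<\infty$ for some $n$ if and only if
$$X=\mathbf R\mathbf F\mathbf C^\top+\mathbf R'\mathbf G^\top+\mathbf H\mathbf C'^\top+\sum_{l}f_l\mathbf B_l+E. \tag{3.3}$$
Here $\mathbf F,\mathbf G,\mathbf H,f_l$ are random, the number of terms is finite, and $E$ is idiosyncratic. Each of the three middle components can be dropped exactly when its diagnostic in Table 1 is finite for some $n$, and all such components can be dropped at once. This gives eight models, and the two extreme cases bring the total to ten.

For $K=3$ there are $2+\sum_G2^{c(G)}=347$ models. The sum is over graphs $G$ on four labelled vertices, and $c(G)$ counts the triangles and perfect matchings of $G$. The edges correspond to partitions with three blocks, and the triangles and matchings to partitions with two.

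Any description of the common component that leaves the factors unrestricted and survives linear transformation of the modes is equivalent to one on this list, in the following sense.

**Proposition 3.1 (Completeness).** Let $\mathcal V$ be a class of $(K+1)$-linear forms on finite-dimensional spaces, closed under $X\mapsto X\circ A$ for all linear maps $A_0,\dots,A_K$. There are a model $\mathcal P$ and an integer $N$ such that $\mathcal V$ contains every single term with type in $\mathcal P$, and every member of $\mathcal V$ is a sum of at most $N$ such terms.

### 3.3 The matrix factor model and its factor numbers

Theorem 3.1 preserves the types of the terms but may increase their number. For model (1.1) the numbers can also be kept. Let
$$\mu_1(k)=\sup_B\lambda_{k+1}\big(\mathbb E[XBB^\top X^\top]\big),\qquad \mu_2(k)=\sup_A\lambda_{k+1}\big(\mathbb E[X^\top AA^\top X]\big),$$
where $A$ and $B$ are contractions with $k+1$ columns. The matrices inside are population versions of the projected covariance matrices of Yu et al. (2022). Call an infinite loading matrix *divergent* if no nontrivial combination of its columns is square summable.

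**Theorem 3.3 (Exact factor numbers).** Let $\Delta=\inf\|X-\mathbf R\mathbf F\mathbf C^\top\|$ over deterministic $\mathbf R,\mathbf C$ and random $k_1\times k_2$ matrices $\mathbf F$. For every finite or infinite matrix $X$,
$$\max_{i=1,2}\Big(\frac{\mu_i(k_i)}{k_i+1}\Big)^{1/2}\le\Delta\le\sum_{i=1}^2(k_i+1)\mu_i(k_i)^{1/2}. \tag{3.4}$$
Hence an infinite $X$ satisfies (1.1) with $(k_1,k_2)$ factors and idiosyncratic errors if and only if $\mu_1(k_1)$ and $\mu_2(k_2)$ are finite. All such representations with divergent $\mathbf R$ and $\mathbf C$ have the same common component.

### 3.4 Determining the model from data

Let $\widehat X$ be the array whose entries are the observed time series, with inner product $T^{-1}\sum_ty_ty_t'$. Definition (3.1) applies to it unchanged. The integer $n$ below plays the part of the usual upper bound on the number of factors.

**Algorithm 1** (Selecting the model)

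*Input:* the data, an integer $n$ and a threshold $\tau$.

1. For each partition $\pi$, evaluate $s_{\pi,n}(\widehat X)$.
2. Retain the partitions whose value exceeds $\tau$.

*Output:* the family $\widehat{\mathcal P}$ of retained partitions and their refinements.

**Theorem 3.4 (Consistency).** Fix $K,n,\mathcal P$, let $T\to\infty$, and put $\omega=(1+\sum_kp_k/T)^{1/2}$. Suppose that Assumption A holds, $d_{\mathcal P,n-1}(X)=O(1)$ and $\tau/\omega\to\infty$. Then $\Pr(\widehat{\mathcal P}\subseteq\mathcal P)\to1$. If also $s_{\pi,n}(X)\ge3\tau$ for every maximal $\pi\in\mathcal P$, then $\Pr(\widehat{\mathcal P}=\mathcal P)\to1$.

Consider growing windows of one infinite array, with $\sum_kp_k=O(T)$. By Theorem 3.2, the conditions hold for $\mathcal P=\mathcal P(X)$ when $n$ is large enough and $\tau$ diverges slowly enough. The factors may thus diverge arbitrarily slowly, and $T$ need only be comparable to the sum of the dimensions. The first conclusion remains valid if the supremum in (3.1) is replaced by any data-driven choice of directions.

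Our weak notion of idiosyncratic error also suffices for projected estimation. In (1.1), take $\mathbf R$ and $\mathbf C$ with orthonormal columns, and let $\lambda^2=\lambda_{k_1}(T^{-1}\sum_t\mathbf F_t\mathbf F_t^\top)$. Let $\widehat{\mathbf C}$ have $k_2$ orthonormal columns and satisfy $\sigma_{k_2}(\mathbf C^\top\widehat{\mathbf C})\ge\gamma$. The leading $k_1$ eigenvectors $\widetilde{\mathbf R}$ of $\sum_tX_t\widehat{\mathbf C}\widehat{\mathbf C}^\top X_t^\top$ obey the standard perturbation bound (compare Luo et al., 2021)
$$\|\sin\Theta(\widetilde{\mathbf R},\mathbf R)\|\le2\sqrt{k_2}\,\|\widehat E\|/(\gamma\lambda). \tag{3.5}$$
The proof of Theorem 3.4 gives $\|\widehat E\|=O_p(\omega)$ when $\|E\|=O(1)$ and $E$ is a linear function of $X$, as it is in the construction for Theorem 3.3. For $\lambda^2\asymp p_1p_2$, fixed $\gamma$ and $T\asymp p_1\asymp p_2$, the squared error is then $O_p(1/(Tp_2))$, the rate of Yu et al. (2022).

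## 4 Examples

Here $f,g_j,h_i,e_{ij}$ are independent standard normal variables.

**Unprojected covariances do not determine the model.** Consider the $p\times p$ arrays
$$x_{ij}=g_j+h_i+e_{ij},\qquad x'_{ij}=f+\sqrt2\,e_{ij}.$$
For both, the row and column covariance matrices equal $p(\mathbf 1\mathbf 1^\top+2I)$. The second array follows (1.1). For the first, $b=p^{-1/2}\mathbf 1$ gives $\mathrm{Cov}(Xb)=\mathbf 1\mathbf 1^\top+(p+1)I$, and likewise for rows. Its smallest model therefore has both row and column terms.

**A common simulation design.** Wang et al. (2019) simulate errors whose covariance is a Kronecker product of two equicorrelation matrices, as does the preprint version of Yu et al. (2022). Such errors are distributed as
$$\rho f+\sqrt{\rho(1-\rho)}\,(g_j+h_i)+(1-\rho)e_{ij}.$$
For fixed $\rho\in(0,1)$, the same calculation shows that the data follow the additive row and column model. They do not follow (1.1) with idiosyncratic errors, whatever the numbers of factors.

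**Two representations force a finer one.** Suppose that an array of order three follows the model with terms $\lambda_{ij}F_k$ and $\mu_{ik}G_j$, and also the model with terms $r_iH_{jk}$, where $F,G,H$ are random. By Theorem 3.2 it then follows the model with terms $r_ic_jF_k$ and $r_id_kG_j$, in which every loading is a vector.

**Errors cannot always be made uncorrelated with factors.** The array $x_{ij}=(1+\delta_{ij})f$ follows (1.1) with error $\delta_{ij}f$. Its covariance has rank one, so in a decomposition into uncorrelated parts each part has the form $(1+\delta_{ij})f'$. A nonzero part of this form is neither idiosyncratic nor of the form $\mathbf R\mathbf F\mathbf C^\top$.

## 5 Conclusions and discussions

Every square-integrable array has one smallest factor model, and the covariances of its small projections determine that model. Projection therefore characterizes matrix and tensor factor models in the way that eigenvalues characterize vector factor models.

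The results have three limitations. The constants in Theorem 3.1 are large, and we do not know their best order in $n$. Exact factor numbers and uniqueness of the common component are obtained only for (1.1). Evaluating (3.1) exactly is NP-hard in the worst case for $K\ge2$, because it includes the tensor spectral norm (Hillar and Lim, 2013). A dynamic version along the lines of Forni and Lippi (2001) is also left open.

## 6 Supplementary material: proofs

For a finite array we may replace $H$ by the span of its entries, so all spaces in Sections 6.1–6.5 are finite-dimensional. For a block $J$ with root $k$, define
$$U_{J,n}(y)=\Big\langle y_k,\bigotimes_{l\in J\setminus\{k\}}y_l\Big\rangle,\qquad U_{\pi,n}=\prod_{J\in\pi}U_{J,n},$$
where $y_l\in\mathbb R^n$ and $y_k\in(\mathbb R^n)^{\otimes(|J|-1)}$. Then $U_{\pi,n}(\xi(u))=1$ for all $u$.

A set $S$ of modes *splits* $\pi$ if some block of $\pi$ meets both $S$ and its complement. If $\pi$ does not refine $\pi'$, then some block of $\pi'$ splits $\pi$. A form is *reducible* if it is a product of two forms on complementary nonempty sets of modes.

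### 6.1 Common zeros

The first lemma is a Borsuk–Ulam theorem for products of spheres (compare Fadell and Husseini, 1988).

**Lemma 1.** Let $\phi_1,\dots,\phi_r$ be multilinear forms on sets of modes $S_1,\dots,S_r$, each of which splits $\pi$. If $r<n$, there is $u$ with $\phi_l(\xi(u))=0$ for all $l$.

*Proof.* Assume $r\ge1$, and let $g$ be the number of modes that are not roots. The function $\phi_l(\xi(u))$ is homogeneous in each $u_k$. Its degree is the number of elements of $S_l$ among $k$ and the root of the block of $k$. Since $S_l$ splits a block, this degree equals one for some $k$.

The function is therefore a section of a real line bundle over $(\mathbb{RP}^{n-1})^g$ whose first Stiefel–Whitney class is a nonzero linear form in the cohomology ring $\mathbb F_2[t_1,\dots,t_g]/(t_1^n,\dots,t_g^n)$. This ring agrees with the polynomial ring in degrees below $n$, so the product of the $r$ classes is nonzero. That product is the top Stiefel–Whitney class of the direct sum of the bundles. Hence every section of the sum has a zero (Milnor and Stasheff, 1974, §4). ∎

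### 6.2 One form

Regard a form $B$ on modes $J=\{0,\dots,q\}$, $q\ge1$, as a $q$-linear map with values in the space of mode $0$. For matrices $A_k$ with columns $a_{k,1},\dots,a_{k,n}$, put $Y_i(A)=B(a_{1,i_1},\dots,a_{q,i_q})$ for $i\in[n]^q$. Let $Y(A)$ be the matrix with these columns. As before, $\kappa_n(B)$ is the maximum of $\sigma_{n^q}(Y(A))$ over contractions.

**Lemma 2.**

(a) There are contractions with $B\circ A=\kappa_n(B)U_{J,n}$.

(b) Given fewer than $n$ forms, each on a nonempty proper subset of $J$, there are vectors of norm at most one at which they all vanish and $B$ equals $\kappa_n(B)$. In particular, $\kappa_n(B)\le\|B-L\|$ whenever $L$ is a sum of fewer than $n$ reducible forms.

(c) $B$ is a sum of at most $(n+1)^q$ reducible forms, each of norm at most $n^{q^2}\|B\|$, and a remainder of norm at most $n^{q^2}\kappa_n(B)$.

*Proof.* Write $\kappa=\kappa_n(B)$. For (a), take maximizing $A_1,\dots,A_q$ and set $A_0=\kappa Y(Y^\top Y)^{-1}$, or $A_0=0$ if $\kappa=0$. Part (b) follows from (a) and Lemma 1 for the one-block partition.

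For (c), put $M=n^q$. Let $v_j$ be the largest volume spanned by $j$ of the vectors $Y_i(A)$, over all $A$ whose columns have norm at most one, and let $v_0=1$.

If $v_M>0$, factor a maximizer as $A_k=Q_kT_k$, where $Q_k$ has orthonormal columns. Hadamard's inequality gives $|\det T_k|\le1$. The full volume at $A$ equals $\prod_k|\det T_k|^{M/n}$ times that at $Q$, so $Q$ is also a maximizer. Its Gram matrix $\Gamma=Y(Q)^\top Y(Q)$ satisfies
$$v_M^2=\det\Gamma\le\lambda_{\min}(\Gamma)\operatorname{tr}\operatorname{adj}\Gamma\le M\kappa^2v_{M-1}^2. \tag{6.1}$$
Let $j$ be the largest index below $M$ with $v_j>0$. In all cases, $v_{j+1}\le\sqrt M\kappa v_j$.

Choose $A^*$ and a set $I'$ of $j$ indices that attain $v_j$. Pick $i^*\notin I'$ and put $I=I'\cup\{i^*\}$. Let $z_1,\dots,z_j$ be an orthonormal basis of the span of $\{Y_i(A^*):i\in I'\}$. Define a vector-valued polynomial by expanding the following determinant along its last column:
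$$\Psi(A)=\det\big[\langle Y_i(A),z_1\rangle,\dots,\langle Y_i(A),z_j\rangle,\ Y_i(A)\big]_{i\in I}=\sum_{i\in I}c_i(A)Y_i(A).$$
When the columns of $A$ have norm at most one, $|c_i(A)|\le v_j$. Also $\|\Psi(A)\|\le v_{j+1}$, because $\langle\Psi,z\rangle=\langle\bigwedge_{i\in I}Y_i,\,z_1\wedge\dots\wedge z_j\wedge z\rangle$. At the maximizer, $|c_{i^*}(A^*)|=v_j$.

Let $\partial_k$ differentiate the column $a_{k,i_k^*}$ in a direction $h_k$, and write $\partial_S=\prod_{k\in S}\partial_k$. Each of $\Psi$ and $c_i$ is homogeneous in that column, of degree at most $n^{q-1}$. The inequality of Kellogg (1928) states that a homogeneous polynomial of degree $e$ that is bounded by one on the Euclidean unit ball has gradient at most $e$ there. Applying it one mode at a time, we get, for unit $h_k$,
$$|\partial_Sc_i(A^*)|\le n^{q(q-1)}v_j,\qquad\|\partial_{[q]}\Psi(A^*)\|\le n^{q(q-1)}v_{j+1}. \tag{6.2}$$

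The derivative $\partial_{[q]\setminus S}Y_i$ vanishes unless $i_k=i_k^*$ for all $k\notin S$. In that case it equals $B$ evaluated at $a^*_{k,i_k}$ for $k\in S$ and at $h_k$ for $k\notin S$. The Leibniz rule at $A^*$ therefore gives
$$B(h_1,\dots,h_q)=\frac{\partial_{[q]}\Psi}{c_{i^*}}-\sum_{\emptyset\ne S\subseteq[q]}\ \sum_{i\in I}\frac{\partial_Sc_i}{c_{i^*}}\,\partial_{[q]\setminus S}Y_i .$$
For each $S$, at most $n^{|S|}$ summands are nonzero. Each is a form on $S$ times a form on $J\setminus S$. The norm bounds follow from (6.2). ∎

### 6.3 Several forms on one block

The next lemma treats a whole space of forms at once. It measures by one seminorm both how far a form is from short sums of reducible forms and how strongly a common projection can expose it.

**Lemma 3.** Let $W$ be a space of forms on a block $J$, of dimension $r\ge1$, and let $n\ge1$. There are positive constants $c,C,N$, depending only on $r,n,|J|$, and a seminorm $|\cdot|\le\|\cdot\|$ on $W$, with the following properties.

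(a) For every linear functional $\theta$ on $W$ with $\theta(B)\le|B|$ for all $B$, there are contractions such that $B\circ A=c\,\theta(B)U_{J,n}$ for all $B\in W$ simultaneously.

(b) Every $B\in W$ is a sum of at most $N$ reducible forms, each of norm at most $C\|B\|$, and a remainder of norm at most $C|B|$.

*Proof.* If $|J|=1$, take $|B|=\|B\|$. Then $\theta$ is evaluation at a vector of norm at most one, and in (b) the remainder is $B$ itself.

Otherwise write $J=\{0,\dots,q\}$, $M=n^q$ and $m=r(Mr+1)^{q+1}+1$. Define
$$|B|=\inf\Big\{\sum_l\kappa_m(B_l):B=\sum_lB_l,\ B_l\in W\Big\}.$$
Since $\kappa_m$ is absolutely homogeneous, this is a seminorm, and $|B|\le\kappa_m(B)\le\|B\|$.

*Part (b).* Carathéodory's theorem for cones, applied to the vectors $(B_l,\kappa_m(B_l))$, shows that $r+1$ summands suffice in the infimum. By Lemma 2(c), for every $\varepsilon>0$ the form $B$ is within $m^{q^2}(|B|+\varepsilon)$ of a sum of $N'=(r+1)(m+1)^q$ reducible forms. Lemma 2(b) then gives $\kappa_{N'+1}(B)\le m^{q^2}|B|$. Applying Lemma 2(c) with $N'+1$ in place of $n$ proves (b).

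*Part (a).* We choose $Mr$ points in turn. A point is a tuple $x=(x_0,\dots,x_q)$ of vectors of norm at most one. Call it *admissible* if every $B\in W$ vanishes whenever a nonempty proper subset of its arguments is taken from $x$ and each remaining argument is taken from some earlier point.

The admissible sets are compact and decrease from step to step. Each is defined by fewer than $m$ forms on nonempty proper subsets of $J$. By Lemma 2(b), at every step,
$$\theta(B)\le\kappa_m(B)\le\max_{x\text{ admissible}}B(x)\qquad\text{for all }B\in W.$$
Thus $\theta$ always lies in the convex hull of the evaluation functionals of the admissible points. By construction, every $B\in W$ vanishes on any mixture of chosen points that are not all the same point.

Fix an inner product on the dual of $W$. Choose the points in $M$ rounds of $r$, indexed by $i\in[n]^q$. Within a round, let $x^a$ be an admissible point whose evaluation functional $g_a$ is farthest from the span of $g_1,\dots,g_{a-1}$, and call this distance $\delta_a$.

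By convexity, $\theta$ is within $\delta_a$ of that span. So is $g_b$ for $b>a$, since the admissible sets decrease. The $\delta_a$ are therefore nonincreasing, and $\theta=\sum_a\gamma_ag_a$ with $\gamma_a=0$ whenever $\delta_a=0$. For $\delta_a>0$, pairing this identity with the $a$-th Gram–Schmidt vector gives
$$|\gamma_a|\delta_a\le\delta_a+\sum_{b>a}|\gamma_b|\delta_a .$$
Hence $|\gamma_a|\le2^{r-a}$.

For round $i$, put $y_0^i=\sum_a\gamma_ax_0^a$ and $y_k^i=\sum_ax_k^a$ for $k\ge1$. These vectors have norm at most $2^r$. Because mixed values vanish, $B(y^i)=\theta(B)$, and $B$ vanishes on mixtures of different rounds. Define maps on the standard bases by
$$A_0e_i=y_0^i,\qquad A_ke_b=\sum_{i:\,i_k=b}y_k^i\quad(k\ge1).$$
Then $B(A_0e_i,A_1e_{b_1},\dots,A_qe_{b_q})$ equals $\theta(B)$ if $i=(b_1,\dots,b_q)$, and is zero otherwise. That is, $B\circ A=\theta(B)U_{J,n}$. Dividing each $A_k$ by $M2^r$ makes it a contraction. ∎

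### 6.4 One type of term

**Lemma 4.** Let $L_\pi$ be a sum of at most $r$ terms of type $\pi$, each of norm at most $\Lambda$. Let $L'$ be a sum of at most $r$ terms, each having a block that splits $\pi$. For every $n$ there is $t\ge0$ such that:

(a) $(L_\pi+L')\circ A=tU_{\pi,n}$ for some contractions $A$;

(b) $L_\pi$ is a sum of at most $N$ terms of types strictly finer than $\pi$, each of norm at most $C\Lambda$, and a remainder of norm at most $Ct$.

Here $N$ and $C$ depend only on $r,n,K$.

*Proof.* Assume $L_\pi\ne0$, since otherwise we take $t=0$ and $A=0$. Put $n'=rn^{2K}+1$. For $J\in\pi$, let $W_J$ be the span of the forms on $J$ that occur in the terms of $L_\pi$. Give it the seminorm of Lemma 3, with $nn'$ in place of $n$.

By the theorem of John (1948), a norm or seminorm on a space of dimension at most $r$ is within a factor $\sqrt r$ of a Euclidean one. Apply this to $\|\cdot\|$ and $|\cdot|$, and diagonalize the two quadratic forms simultaneously. This gives a basis $(e_{J,a})$ of $W_J$ whose coordinate functionals $\eta_{J,a}$ satisfy
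$$|\eta_{J,a}(B)|\,\|e_{J,a}\|\le\sqrt r\,\|B\|,\qquad|\eta_{J,a}(B)|\,|e_{J,a}|\le\sqrt r\,|B|. \tag{6.3}$$
Expand $L_\pi=\sum_\alpha\beta_\alpha\prod_Je_{J,\alpha_J}$. The first inequality gives $|\beta_\alpha|\prod_J\|e_{J,\alpha_J}\|\le C\Lambda$. Let
$$t_0=\max_\alpha|\beta_\alpha|\prod_J|e_{J,\alpha_J}|.$$

*Part (a).* For a maximizing $\alpha$, apply Lemma 3(a) on each block to $\theta_J=r^{-1/2}|e_{J,\alpha_J}|\,\eta_{J,\alpha_J}$, as (6.3) permits. After changing the sign of one map if needed, we obtain contractions $A'$ with $L_\pi\circ A'=tU_{\pi,nn'}$ and $t\ge t_0/C$.

It remains to remove $L'$. Identify $\mathbb R^{nn'}$ with $\mathbb R^n\otimes\mathbb R^{n'}$, and regroup the tensor factors at the roots. Then
$$U_{\pi,nn'}\big((y_k\otimes y'_k)_k\big)=U_{\pi,n}(y)\,U_{\pi,n'}(y').$$
For unit vectors $u_k\in\mathbb R^{n'}$, the maps $A^u_ky=A'_k(y\otimes\xi_k(u))$ are contractions, and $L_\pi\circ A^u=tU_{\pi,n}$ for every $u$.

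In each term of $L'$, select a form whose block $S$ splits $\pi$. Its composition with $A^u$ has at most $n^{2K}$ entries, each a multilinear form in $(\xi_k(u))_{k\in S}$. There are fewer than $n'$ such entries in all. Lemma 1 provides $u$ at which they all vanish, and then $L'\circ A^u=0$.

*Part (b).* Decompose every $e_{J,a}$ by Lemma 3(b) and multiply out. The products that consist only of remainders have total norm at most $Ct_0$. Every other product contains a reducible form, so its type is strictly finer than $\pi$. Its norm is at most $C|\beta_\alpha|\prod_J\|e_{J,\alpha_J}\|$, because $|\cdot|\le\|\cdot\|$. The number of products is bounded in terms of $r,n,K$. ∎

### 6.5 Proofs of Theorem 3.1, Corollary 3.1 and Proposition 3.1

*First inequality of (3.2).* Let $\pi\notin\mathcal P$, and let $L$ be a sum of at most $n-1$ terms with types in $\mathcal P$. Since $\pi$ refines none of these types, each term has a block that splits $\pi$. For any contractions $A$, Lemma 1 gives $u$ with $(L\circ A)(\xi(u))=0$. At this $u$, we have $(X\circ A)(\xi(u))\le\|X-L\|$. This argument also applies to infinite arrays.

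*Second inequality.* Put $s=\max_{\pi\notin\mathcal P}s_{\pi,n}(X)$. List the partitions outside $\mathcal P$ as $\pi_1,\pi_2,\dots$, in nondecreasing order of their number of blocks. We show by induction on $j$ that $X=L+E$, where:

- $\|E\|\le C_js$;
- $L$ is a sum of at most $r_j$ terms, each of norm at most $C_j\|X\|$;
- each term is assigned a type other than $\pi_1,\dots,\pi_j$.

The numbers $r_j$ and $C_j$ depend only on $K,n,j$. For $j=0$, take $E=0$ and regard $X$ as one term of type $\{D\}$.

Let $\pi=\pi_{j+1}$. A strictly coarser partition has fewer blocks and lies outside $\mathcal P$, so it has already been removed. Hence every term not assigned type $\pi$ has a block that splits $\pi$. Lemma 4(a) gives $L\circ A=tU_{\pi,n}$, and therefore
$$s\ge s_{\pi,n}(X)\ge t-\|E\|.$$
Thus $t\le(1+C_j)s$. Replace the terms of type $\pi$ according to Lemma 4(b), and add the remainder to $E$. The new terms have more blocks than any of $\pi_1,\dots,\pi_{j+1}$. This completes the induction, whose length is bounded in terms of $K$.

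To use $\kappa_n$ for the partition $\{D\}$, note that $\kappa_n\le s_{\{D\},n}$ by Lemma 2(a), and carry out the first step by Lemma 2(c). ∎

*Corollary 3.1.* The value $s_{\pi,n}(X)$ is the supremum of $s_{\pi,n}(Y)$ over projections of size $n^K$. Applying the first inequality of (3.2) to $Y$ and the second to $X$ gives part 1. Part 2 holds because a partition outside $\mathcal P\cap\mathcal Q$ is outside $\mathcal P$ or outside $\mathcal Q$. ∎

*Proposition 3.1.* Let $\mathcal P$ consist of those $\pi$ for which $\mathcal V$ contains all terms of type $\pi$. It is a model. Any term of type $\pi$ has the form $U_{\pi,n}\circ A$ once $n$ exceeds its dimensions. Hence, for large $n$, we have $U_{\pi,n}\notin\mathcal V$ for all $\pi\notin\mathcal P$. Run the induction above for $X\in\mathcal V$. As long as $E=0$, we have $tU_{\pi,n}=X\circ A\in\mathcal V$, which forces $t=0$. So $E$ remains zero throughout. ∎

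### 6.6 Proof of Theorem 3.2

If $X$ follows $\mathcal P$, the first inequality of (3.2) shows that no partition outside $\mathcal P$ is essential. Hence $\mathcal P\supseteq\mathcal P(X)$.

Conversely, suppose $\mathcal P\supseteq\mathcal P(X)$. By monotonicity in $n$, there is one $n$ for which $s=\max_{\pi\notin\mathcal P}s_{\pi,n}(X)$ is finite. Theorem 3.1 decomposes the window $[p]^K$ of $X$ as $L^{(p)}+E^{(p)}$, with at most $N$ terms and $\|E^{(p)}\|\le Cs$. Along a subsequence, every entry of $E^{(p)}$ converges weakly in $H$. The limit $E$ has $\|E\|\le Cs$. Put $L=X-E$.

The individual terms of $L^{(p)}$ need not converge, so a second step is required. Fix $\pi\notin\mathcal P$ and contractions $A$ as in the definition of $s_{\pi,N+1}$. Along the subsequence, the finite forms $L^{(p)}\circ A$ converge to $L\circ A$. Each of them vanishes at some $\xi(u)$ by Lemma 1. By compactness so does the limit, and thus $s_{\pi,N+1}(L)=0$.

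Choose $w_j\in(0,1]$ with $w_j^2\sum_{i:\,\max_ki_k=j}\mathbb EL_i^2\le2^{-j}$, and let $\widetilde L_i=w_{i_1}\cdots w_{i_K}L_i$. Then $\|\widetilde L\|\le1$, and $s_{\pi,N+1}(\widetilde L)=0$ for all $\pi\notin\mathcal P$. By Theorem 3.1, every window of $\widetilde L$ is exactly a sum of a bounded number of terms of bounded norm, with types in $\mathcal P$.

Normalize the loadings to have norm one. Along a subsequence, the types are constant, the loadings converge entrywise, and the factors converge entrywise weakly. The limit expresses $\widetilde L$ as a finite sum of terms with types in $\mathcal P$. Dividing by the weights does the same for $L$, so $X$ follows $\mathcal P$.

Finally, let a model $\mathcal P$ be given. For $\pi\in\mathcal P$, define a term $X^\pi$ by taking $B_J=\bigoplus_{m\ge1}mU_{J,m}$ on every block $J\ne\{0\}$. Use independent standard normal variables as the coordinates of mode $0$, and a single such variable if $\{0\}$ is a block. Then $s_{\pi,n}(X^\pi)\ge m$ for all $m\ge n$. Place the arrays $X^\pi$ on disjoint index sets and add them. The sum follows $\mathcal P$, and every $\pi\in\mathcal P$ is essential for it. ∎

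### 6.7 Proof of Theorem 3.3

Let $X$ be finite. Suppose $X=\mathbf R\mathbf F\mathbf C^\top+E$, and let $a$ be a unit vector orthogonal to the columns of $\mathbf R$. Then $a^\top\mathbb E[XBB^\top X^\top]a\le(k_1+1)\|E\|^2$. This and its transpose give the lower bound in (3.4).

For the upper bound, put $r=k_1+1$ and consider the vectors $g=\mathbb E[zXb]$ with $\|z\|,\|b\|\le1$. Any $r$ of them satisfy $\sum_lg_lg_l^\top\preceq\mathbb E[XBB^\top X^\top]$, where $B=(b_1,\dots,b_r)$ has $\|B\|^2\le r$. Their Gram matrix therefore has least eigenvalue at most $r\mu_1(k_1)$. As in (6.1), they span a volume of at most $r\mu_1(k_1)^{1/2}v$, where $v$ is the largest volume spanned by $k_1$ such vectors.

If $v>0$, let $P$ project onto the span of a maximizing family. If $v=0$, let $P$ project onto the span of all the vectors, which has dimension below $k_1$. In both cases $\|(I-P)X\|\le r\mu_1(k_1)^{1/2}$. Construct $Q$ in the same way from $X^\top$. The identity $X-PXQ=(I-P)X+PX(I-Q)$ gives the upper bound.

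For infinite $X$, the lower bound follows from the windows. For the upper bound, take a weak limit of the errors as in Section 6.6, and put $L=X-E$. Vanishing minors pass to the limit, so the vectors $\mathbb E[zLb]$ span a space of dimension at most $k_1$. Let $\mathbf R$ be a basis of it, and choose a finitely supported $A$ with $A^\top\mathbf R=I$. Then $L=\mathbf RA^\top L$. Likewise $L=LB\mathbf C^\top$, and so $L=\mathbf R(A^\top LB)\mathbf C^\top$.

For uniqueness, let $L=\mathbf R\mathbf F\mathbf C^\top$ and $L'=\mathbf R'\mathbf F'\mathbf C'^\top$ have divergent loadings and satisfy $\|L-L'\|<\infty$. Let $\mathbf C_p$ be $\mathbf C$ with all rows after the $p$-th set to zero. By divergence and compactness of the unit sphere, $\lambda_{\min}(\mathbf C_p^\top\mathbf C_p)\to\infty$. Thus $B_p=\mathbf C_p(\mathbf C_p^\top\mathbf C_p)^{-1}$ satisfies $\mathbf C^\top B_p=I$ and $\|B_p\|\to0$.

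For each $z\in H$, it follows that $\mathbf R\,\mathbb E[z\mathbf F]=\lim_p\mathbb E[zL'B_p]$ entrywise. Hence the columns of $\mathbb E[zL]$ lie in the span of $\mathbf R'$, and similarly its rows lie in the span of $\mathbf C'$. So $\mathbb E[z(L-L')]=\mathbf R'G\mathbf C'^\top$ for some matrix $G$. Multiplying on both sides by the analogues of $B_p$ for $\mathbf R'$ and $\mathbf C'$ gives $G=0$. Therefore $L=L'$. ∎

### 6.8 Proofs of Theorem 3.4 and (3.5)

Write $X=L+E$, where $L$ has at most $n-1$ terms with types in $\mathcal P$ and $\|E\|=O(1)$. Orthogonal projection onto the span of the entries of $X$ preserves types and does not increase $\|E\|$. We may therefore assume that all factors lie in that span. The sampling map $\mathcal S:y\mapsto(y_t)_{t\le T}$ is linear there, so $\widehat X=\widehat L+\widehat E$ with the same types.

We have
$$\|\widehat E\|=T^{-1/2}\sup\sum_tw_t\langle E_t,a_1\otimes\dots\otimes a_K\rangle,$$
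where the supremum is over unit vectors $w,a_1,\dots,a_K$. It is at most twice the maximum over $1/(2K+2)$-nets of the spheres, and these nets give at most $(4K+5)^{T+\sum_kp_k}$ tuples. Assumption A and a union bound yield $\|\widehat E\|=O_p(\omega)$. By (3.2), $s_{\pi,n}(\widehat X)=O_p(\omega)$ for $\pi\notin\mathcal P$. This proves the first claim.

For a maximal $\pi\in\mathcal P$, take contractions that attain $s_{\pi,n}(X)$. Let $H_0$ be the span of the entries of the corresponding projection. Its dimension is at most $n^{2K}$, and we may assume that $A_0$ maps into it. By Assumption A and polarization, the restriction $\mathcal S_0$ of $\mathcal S$ to $H_0$ has least singular value at least $1/2$ with probability tending to one.

On this event, $\widehat A_0=\frac12\mathcal S_0(\mathcal S_0^*\mathcal S_0)^{-1}A_0$ is a contraction, and $\langle\mathcal S_0y,\widehat A_0v\rangle=\frac12\langle y,A_0v\rangle$ for $y\in H_0$. Hence $s_{\pi,n}(\widehat X)\ge s_{\pi,n}(X)/2>\tau$, which proves the second claim. ∎

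For (3.5), write $T^{-1/2}(X_1\widehat{\mathbf C},\dots,X_T\widehat{\mathbf C})=G+Z$, where $G$ is the common part. Then $G$ has the column space of $\mathbf R$, $\sigma_{k_1}(G)\ge\gamma\lambda$ and $\|Z\|\le\sqrt{k_2}\|\widehat E\|$. With $\widetilde P=\widetilde{\mathbf R}\widetilde{\mathbf R}^\top$,
$$\gamma\lambda\,\|(I-\widetilde P)\mathbf R\|\le\|(I-\widetilde P)G\|\le\sigma_{k_1+1}(G+Z)+\|Z\|\le2\|Z\|.\qquad∎$$

## References

Barigozzi, M., Y. He, L. Li, and L. Trapani (2022). Statistical inference for large-dimensional tensor factor model by iterative projections. arXiv:2206.09800.

Bik, A., A. Danelon, J. Draisma, and R. H. Eggermont (2022). Universality of high-strength tensors. *Vietnam Journal of Mathematics* 50.

Bik, A., J. Draisma, and R. H. Eggermont (2019). Polynomials and tensors of bounded strength. *Communications in Contemporary Mathematics* 21.

Cen, Z. and C. Lam (2025). On testing Kronecker product structure in tensor factor models. arXiv:2501.11208.

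Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. *Journal of the American Statistical Association* 118, 1038–1055.

Chen, R., D. Yang, and C.-H. Zhang (2022). Factor models for high-dimensional tensor time series. *Journal of the American Statistical Association* 117, 94–116.

Fadell, E. and S. Husseini (1988). An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems* 8, 73–85.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society* 37, 10–16.

Forni, M. and M. Lippi (2001). The generalized dynamic factor model: Representation theory. *Econometric Theory* 17, 1113–1141.

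Goreinov, S. A. and E. E. Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 47–51.

Han, Y., R. Chen, D. Yang, and C.-H. Zhang (2024). Tensor factor model estimation by iterative projection. *The Annals of Statistics* 52.

He, Y., X. Kong, L. Trapani, and L. Yu (2023). One-way or two-way factor model for matrix sequences? *Journal of Econometrics* 235, 1981–2004.

Hillar, C. J. and L.-H. Lim (2013). Most tensor problems are NP-hard. *Journal of the ACM* 60, Article 45.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

Karam, T. (2023). The interplay between bounded ranks of tensors arising from partitions. arXiv preprint.

Kazhdan, D. and T. Ziegler (2020). Properties of high rank subvarieties of affine spaces. *Geometric and Functional Analysis* 30.

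Kellogg, O. D. (1928). On bounded polynomials in several variables. *Mathematische Zeitschrift* 27, 55–64.

Luo, Y., G. Raskutti, M. Yuan, and A. R. Zhang (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. *Journal of Machine Learning Research* 22.

Milnor, J. W. and J. D. Stasheff (1974). *Characteristic Classes*. Princeton University Press.

Moshkovitz, G. and D. G. Zhu (2026). Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038.

Naslund, E. (2020). The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. *Journal of Combinatorial Theory, Series A* 174.

Tang, R., M. Yuan, and A. R. Zhang (2025). Mode-wise principal subspace pursuit and matrix spiked covariance model. *Journal of the Royal Statistical Society, Series B* 87.

Wang, D., X. Liu, and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. *Journal of Econometrics* 208, 231–248.

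Yu, L., Y. He, X. Kong, and X. Zhang (2022). Projected estimation for large-dimensional matrix factor models. *Journal of Econometrics* 229, 201–217. Preprint: arXiv:2003.10285.

Yuan, C., Z. Gao, X. He, W. Huang, and J. Guo (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. *Journal of the Royal Statistical Society, Series B* 85.
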